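# Certifying Nested Causal Bandits without Logged Propensities via Lee–Yang Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy certificates for nested contextual causal bandits require a log that records everything the legacy controller acted on. We determine how much is lost when this fails. An unrecorded variable drives the reward and the legacy's actions at all $L$ levels, and only the overlap constants $B_\ell$ are known. Contexts are finite and unconfounded. We prove that the largest difference in value between two environments with the same log distribution is exactly $(1-m^2)/(1+m^2)$. Here $m$ is the root magnetisation of an Ising model on the episode tree. A recursive Chebyshev filter attains this limit, and a least favourable confounder is built from the Lee–Yang zeros of the same model.

With $I$ decisions per parent and overlap $B$ at every level, the ambiguity stays away from $1$ at all depths if and only if $B<I^2$. Without contexts, the number of episodes needed is constant for $B<I$ and $e^{\Theta(L)}$ for $I<B<I^2$. When every level branches and has its own confounder, the one-level ambiguities combine in Euclidean norm, with an exact Gaussian limit.

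## 1 Introduction

A legacy controller often knows things that its log does not show. An operator sees the condition of a batch, and a clinician sees the condition of a patient. That knowledge affects the strategic decision, the tactical decisions below it, and the outcome. A certificate for replacing the controller should account for it.

Woydt and Zuercher [1] model such hierarchies as *Nested Contextual Causal Bandits* (NCCBs) and certify candidates by importance weighting. Of the four errors in their taxonomy, only missing logging can produce a false certificate. They note that escaping it takes extra signals, such as instruments or proxies, and they leave latents that drive actions across levels outside their model [1, Remark 1, Sec. 6.2].

A nested episode, however, is a tree. Each decision has siblings that were drawn under the same hidden conditions. We ask: **how much of the missing logging does the branching of an episode replace?** Each added level brings another unknown propensity, but also more siblings. The balance between these two effects has an exact solution.

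**Contributions.** *Exact ambiguity.* Theorem 2 describes all pairs of values that a log can fail to separate, for arbitrary depth, loop counts and overlap constants. The product $\prod_\ell B_\ell$, which governs an unbranched trajectory, is replaced by the inverse square of an Ising magnetisation. *Algorithm and certificate.* SIFT (Sibling-Iterated Filtering on Trees) attains this limit without propensities and gives an anytime PAC-Bayes certificate (Corollary 4). *Episode budget.* Theorem 5 separates three phases, with thresholds $B=I$ and $B=I^2$. *Confounders at every level.* Theorem 6 gives the ambiguity up to universal constants, and exactly in the limit of many weakly ambiguous levels.

## 2 Related Work

**Panels and clusters.** With one level, our problem is a short panel with a nonparametric fixed effect. Chernozhukov et al. [2] give bounds, under weaker assumptions, whose width is the probability that the treatment never occurs. Here that is at most $(1-1/B)^I$. Lee and Weidner [3] estimate polynomials in the propensity from a few units that share it, which is the device SIFT uses inside a block. Davezies et al. [4] use Chebyshev approximation in fixed-effects logit models, and Wu and Yang [5] pair it with moment matching. Our case $L=1$ is this classical duality, and we do not claim it as new. Applying it separately at each level gives an effective overlap constant that grows exponentially in $L$ for every fixed $I$ and $B>1$. Theorem 2 gives the optimal constant, which is bounded when $B<I^2$.

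**Hierarchical causal models.** Weinstein and Blei [6] show that subunit data can remove unit-level confounding when the number of subunits is infinite. We keep every loop count finite and let the depth grow.

**Off-policy evaluation.** Sensitivity analyses for sequential decisions [7, 8] and recent work on history-dependent logs [9, 10] concern unbranched trajectories. Our results use siblings, which those logs do not have.

**Techniques.** The Ising recursion on trees and its threshold are classical [11]. So is the circle theorem [12]; see [13] for its treatment on trees through Blaschke products. The measures in our lower bound are Clark measures [14]. The proof of Theorem 6 borrows composition arguments from differential privacy [15, 16, 17]. To our knowledge, the link between the Ising model and identification from nested logs is new.

## 3 Preliminaries

**The Ising recursion.** Fix integers $I_\ell\ge1$ and reals $B_\ell>1$ for $\ell=1,\dots,L$. As in [1], level $1$ is innermost and $N_L=\prod_\ell I_\ell$. Define

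$$m_0=1,\qquad m_\ell=\tanh\!\Big(I_\ell\,\operatorname{artanh}\frac{m_{\ell-1}}{\sqrt{B_\ell}}\Big),\qquad \rho_\ell=\frac{\sqrt{B_\ell}-1}{\sqrt{B_\ell}+1}.\tag{1}$$

Consider the tree whose root sits at level $L+1$ and whose vertices at level $\ell+1$ have $I_\ell$ children. Put a spin on every vertex. The edge above a level-$\ell$ vertex has weight $\rho_\ell$ if its two spins disagree, and weight $1$ otherwise. Then $m_L$ is the mean root spin when all leaves are fixed to $+1$. The proofs use only (1).

**Chebyshev filters.** Let $T_I$ be the Chebyshev polynomial of degree $I$. For $s\in(0,1)$ put

$$\Phi_{I,s}(z)=\frac{T-T_I\big(\frac{1+s^2-2z}{1-s^2}\big)}{T+1},\qquad T=T_I\Big(\frac{1+s^2}{1-s^2}\Big)=\cosh(2I\operatorname{artanh}s).$$

This polynomial has degree $I$ and vanishes at $0$. Since $|T_I|\le1$ on $[-1,1]$,

$$z\in[s^2,1]\quad\Longrightarrow\quad\tanh^2(I\operatorname{artanh}s)\le\Phi_{I,s}(z)\le1.\tag{2}$$

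**Probabilistic tools.** Hoeffding's lemma states that $\log\mathbb E e^{X}-\mathbb EX\le d^2/8$ if $X$ lies in an interval of length $d$. We also use the martingale central limit theorem [18, Cor. 3.1] in the following form. Suppose a martingale difference array has increments bounded by constants tending to $0$, and its summed conditional variances tend to $\sigma^2$. Then its row sums converge in law to $\mathcal N(0,\sigma^2)$. We write $\mathsf N$ for the standard normal distribution function.

## 4 Confounded Nested Causal Bandits

**Definition 1 (Confounded NCCB).** Context and action sets are finite, with at least two actions per level. An episode is a level-$L$ *block*, and episodes are i.i.d. The *history* $h$ of a block lists the contexts and actions of its ancestors.

A level-$\ell$ block, $\ell\ge1$, first draws a latent $U^{(\ell)}$. Its law may depend on $h$ and on the latents above. The block then makes $I_\ell$ conditionally i.i.d. decisions. Each draws

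$$C\sim P(\cdot\mid h),\qquad A\sim\mu(\cdot\mid h,C,U^{(L)},\dots,U^{(\ell)}),$$

and opens a level-$(\ell-1)$ block with history $(h,C,A)$. A level-$0$ block is a reward $R\in[0,1]$, whose law may depend on its history and on all latents above it.

The *log* contains the contexts, actions and rewards. The class $\mathcal E_{\rm all}$ contains all such environments with a given context kernel $P$. In the subclass $\mathcal E_1$, the only latent is $U=U^{(L)}$, drawn once per episode.

A candidate $\pi$ is a deterministic map $(h,c)\mapsto a$, like the greedy policies of [1]. Its value $V$ is the mean leaf reward when $\pi$ replaces $\mu$ at every level. A logged decision is *matched* if $A=\pi(h,C)$.

**Assumption 1 (Overlap).** At level $\ell$, the legacy plays $\pi(h,c)$ with probability at least $1/B_\ell$, for every history, context and value of the latents.

From now on, both classes contain only environments that satisfy this assumption. It is the per-level weight bound of [1] for a deterministic candidate.

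**Remark 1 (Known vs. unknown).** The practitioner knows $P$, $\pi$, the $I_\ell$ and the $B_\ell$. The legacy, the reward mechanism and the laws of the latents are unknown and otherwise unrestricted.

**Definition 2 (Ambiguity).** Two environments are *twins* if their logs have the same distribution. The ambiguities $W_1$ and $W_{\rm all}$ are the suprema of $V-V'$ over twins in $\mathcal E_1$ and $\mathcal E_{\rm all}$, respectively.

Twins have the same legacy value, so these are also the ambiguities of the gain over the legacy.

## 5 Sibling-Iterated Filtering on Trees

Products over siblings give unbiased estimates of polynomials in an unknown mean. SIFT uses this to flatten the product of two unknowns: the current propensity and the distortion left by the levels below.

Write $\Phi_\ell(z)=\sum_{j=1}^{I_\ell}\phi_{\ell j}z^j$ for the filter with $I=I_\ell$ and $s=m_{\ell-1}/\sqrt{B_\ell}$.

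> **Algorithm 1 (SIFT).** *Input:* one logged episode, and a context kernel $\omega(\cdot\mid h)$ supported within $P(\cdot\mid h)$.
>
> 1. A level-$0$ block returns $(M,S)=(1,R)$.
> 2. A level-$\ell$ block with history $h$ collects $(M_i,S_i)$ from below each of its decisions. It sets $e_i^c=\mathbf 1\{C_i=c,\ A_i=\pi(h,c)\}/P(c\mid h)$ and returns
> $$M=\sum_c\omega(c\mid h)\sum_{j=1}^{I_\ell}\phi_{\ell j}\prod_{i=1}^je_i^cM_i,\qquad S=\sum_c\omega(c\mid h)\sum_{j=1}^{I_\ell}\phi_{\ell j}\,e_1^cS_1\prod_{i=2}^je_i^cM_i.$$
> 3. *Output:* the pair $(M,S)$ of the level-$L$ block.

To analyse it, draw one path with latents from the environment, contexts from $\omega$ and actions from $\pi$. Let $\mathbb P_\omega$ be its law and put $X_\ell=(U^{(\ell)},C^{(\ell)})$. Let $r$ be the mean reward given the path.

Let $\bar M_\ell$ and $\bar S_\ell$ be the means, under the legacy, of the pair returned by a level-$\ell$ block whose ancestors are matched and carry $X_{>\ell}$. In particular, $\bar M_0=1$ and $\bar S_0=r$.

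**Lemma 1 (Bounded tilts).** For $1\le\ell\le L$ there is a function $w_\ell$ of $X_{\ge\ell}$, with values in $[m_\ell^2,1]$, such that

$$\bar M_\ell=\mathbb E_\omega[w_\ell\mid X_{>\ell}],\qquad\bar S_\ell=\mathbb E_\omega\Big[w_\ell\,\frac{\bar S_{\ell-1}}{\bar M_{\ell-1}}\;\Big|\;X_{>\ell}\Big].\tag{3}$$

*Proof.* By induction, $\bar M_{\ell-1}\in[m_{\ell-1}^2,1]$. Condition on $X_{>\ell}$ and $U^{(\ell)}$, fix $c$, and let $p\in[1/B_\ell,1]$ be the probability of a match at $c$. The pairs $(e_i^cM_i,e_i^cS_i)$ are i.i.d. with mean $(p\bar M_{\ell-1},p\bar S_{\ell-1})$. The two sums over $j$ therefore have means $w_\ell:=\Phi_\ell(p\bar M_{\ell-1})$ and $w_\ell\bar S_{\ell-1}/\bar M_{\ell-1}$. By (1) and (2), $w_\ell\in[m_\ell^2,1]$. Now average over $c$ and $U^{(\ell)}$. ∎

For $\mathcal E_1$, we run SIFT once for each context path $\mathbf c=(c_L,\dots,c_1)$ that can occur under $\pi$, with $\omega$ concentrated on that path. We average the outputs using the probabilities $P_\pi(\mathbf c)$ of these paths. Call the result $(M^*,S^*)$, and set

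$$\hat v=\frac12+\frac{2S^*-M^*}{1+m_L^2}.\tag{4}$$

## 6 Exact Ambiguity and Certification

### 6.1 One Latent across All Levels

**Theorem 2 (Magnetisation law).** A pair $(v,v')\in[0,1]^2$ is the pair of values of twins in $\mathcal E_1$ if and only if

$$m_L^2v\le v',\qquad m_L^2v'\le v,\qquad m_L^2(1-v)\le1-v',\qquad m_L^2(1-v')\le1-v.\tag{5}$$

Consequently,

$$\boxed{\,W_1=\frac{1-m_L^2}{1+m_L^2}\,.}$$

The estimator (4) satisfies $|\mathbb E\hat v-V|\le W_1/2$ throughout $\mathcal E_1$. The supremum is attained by twins whose latent takes at most $2N_L$ values and whose gains over the legacy are $+W_1/2$ and $-W_1/2$.

*Proof sketch.* *(1) Filtering:* Lemma 1 shows that the log determines $V$ and $1-V$ up to a factor $m_L^2$. *(2) Moments:* the probability of any pattern of matches that reaches a leaf is a polynomial in the propensities, with exponents satisfying $1\le k_\ell\le I_\ell k_{\ell+1}$. *(3) Lee–Yang quadrature:* we parametrise all $L$ propensities by the complex leaf field of the Ising model. The exponent inequalities then make the zeros at each level cancel the poles at the level below. The mean value property gives two measures with equal moments and masses $1/m_L$ and $m_L$. *(4) Twins:* exchanging the rewards attached to these measures leaves the log unchanged. The full proof is in Appendix A.

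**Interpreting the law.** If all $I_\ell=1$, then $m_L^{-2}=\prod_\ell B_\ell$. In general, (5) is the answer for a single decision with overlap constant $B_{\rm eff}:=m_L^{-2}$.

**Corollary 3 (Threshold).** Let $I_\ell=I\ge2$ and $B_\ell=B$, and let $L\to\infty$.

1. If $B<I^2$, then $m_L$ decreases to the unique positive fixed point $m_*$ of (1). So $B_{\rm eff}$ is bounded, and $W_1$ increases to $W_*:=(1-m_*^2)/(1+m_*^2)<1$.
2. If $B=I^2$, then $B_{\rm eff}\sim\frac23(1-1/B)L$.
3. If $B>I^2$, then $B_{\rm eff}=\Theta\big((B/I^2)^L\big)$.

**Corollary 4 (Anytime certificate without propensities).** Fix an environment in $\mathcal E_1$ and a measurable family of candidates $\pi_\theta$, each satisfying Assumption 1. Let $\hat v_k(\theta)$ be (4) on episode $k$, and let $D$ be a deterministic bound on $|\hat v_k(\theta)-\frac12|$. Fix a data-free prior $Q_0$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all posteriors $Q$ and all $K\ge1$,

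$$\mathbb E_QV(\pi_\theta)\ \ge\ \frac1K\sum_{k=1}^K\mathbb E_Q\hat v_k(\theta)-\frac{W_1}2-\frac{\lambda D^2}2-\frac{\mathrm{KL}(Q\|Q_0)+\log(1/\delta)}{\lambda K}.$$

A finite $D$ can be computed from $P$ and the filter coefficients. Apart from its sampling terms, this certificate lies at most $W_1$ below the truth. That loss cannot be reduced uniformly. A lower bound that is valid in the worse extremal twin has the same distribution in the better one.

**Remark 2 (Approximately recorded propensities).** Suppose the match probabilities are known to lie in $[\beta_\ell/B_\ell,\beta_\ell]$, for constants $0<\beta_\ell\le1$. Theorem 2 still holds. In Algorithm 1, divide $e_i^c$ by $\beta_\ell$. In the lower bound, multiply every level-$\ell$ match probability by $\beta_\ell$, which only rescales each monomial. Thus an uncertainty of a factor $\Gamma$ in either direction corresponds to $B=\Gamma^2$, and the threshold becomes $\Gamma<I$.

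### 6.2 Episode Budget

SIFT composes $L$ polynomials of degree $I$, so the direct bound on its range is doubly exponential in $L$. A singly exponential budget nevertheless suffices up to the threshold.

Let $K_L(\Delta)$ be the least number of episodes from which some interval of length $\Delta$ covers $V$ with probability at least $3/4$ throughout $\mathcal E_1$.

**Theorem 5 (Three phases).** Let $I_\ell=I\ge2$ and $B_\ell=B$, with one context per level.

1. If $B<I$ and $W_*<\Delta<1$, then $K_L(\Delta)\le C$.
2. If $I<B<I^2$ and $W_*<\Delta<1$, then $\frac12(B/I)^L\le K_L(\Delta)\le e^{CL}$. The upper bound also holds at $B=I$.
3. If $B\ge I^2$ and $\Delta<1$, then $K_L(\Delta)=\infty$ for all large $L$.

The constant $C$ depends only on $I$, $B$ and $\Delta$.

*Proof sketch.* The main claim is the upper bound in part 2. Since $m_*$ attracts every positive starting value, a bounded number of levels can be merged into one level with very many children and a propensity of almost $m_*^2$ or more. Depth-first search crosses the merged tree in $O(L)$ queries. Its success probability is a polynomial of degree $O(L)$ that the log can estimate. See Appendix B.

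### 6.3 A Latent at Every Level

Let $\eta_\ell=\operatorname{sech}\big(2I_\ell\operatorname{artanh}B_\ell^{-1/2}\big)$. By Theorem 2, this is the ambiguity of level $\ell$ on its own.

**Theorem 6 (Euclidean composition).** If every $I_\ell\ge2$, then

$$\tfrac25\min\{1,\|\eta\|_2\}\ \le\ W_{\rm all}\ \le\ \min\{1,9\|\eta\|_2\}.$$

Along any sequence of such designs with $\max_\ell\eta_\ell\to0$ and $\|\eta\|_2\to\sigma\in[0,\infty]$,

$$W_{\rm all}\to2\mathsf N(\sigma)-1.$$

*Proof sketch.* By Lemma 1, the identified ratio $\mathbb ES/\mathbb EM$ is the value under a path law that is slightly tilted at each level. Relative entropies of the tilts add. For the lower bound, each block hides an independent sign, and the reward aggregates the signs along its path. See Appendix C.

For common values $I$ and $B$, with $B$ fixed and $I\to\infty$, we have $\|\eta\|_2\sim2\sqrt L\rho^I$, with $\rho$ as in (1). The ambiguity therefore falls from nearly $1$ to nearly $0$ in a bounded window around

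$$I=\frac{\log L}{2\log(1/\rho)}.$$

For large $B$, this is about $\frac14\sqrt B\log L$.

## 7 Worked Instances

All numbers here are evaluations of the formulas above.

**Explicit twins.** Take $L=2$, $I_1=1$, $I_2=2$ and $B_1=B_2=4$, so that $m_2=8/17$. The two measures on the propensities $(p_1,p_2)$ are

$$\nu_+=2\,\delta_{(1/4,\,1/4)}+\tfrac18\,\delta_{(1,1)},\qquad\nu_-=\tfrac8{17}\,\delta_{(17/20,\,5/8)}.$$

The relevant monomials are $p_1p_2$, $p_1p_2^2$ and $p_1^2p_2^2$. Both measures integrate them to $1/4$, $5/32$ and $17/128$. The twins have values $289/353$ and $64/353$.

**Binary branching.** For $I=2$ and $B<4$, we have $m_*^2=2\sqrt B-B$. The table gives $W_1$.

| $B$ | $L=1$ | $L=2$ | $L\to\infty$ |
|---|---|---|---|
| 2 | 0.059 | 0.080 | 0.094 |
| 3 | 0.143 | 0.220 | 0.366 |
| 4 | 0.220 | 0.355 | 1 |

Without branching, every entry of the last column would be $1$.

## 8 Conclusion

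The branching of a nested episode replaces a precisely measurable part of its missing propensities. With one latent per episode, the effective overlap constant is the inverse square of an Ising magnetisation. With a latent in every block, ambiguities add in squares.

The results have three limitations. *(i) Model.* Contexts are finite and not driven by the latents, and each latent is shared by a whole block. A confounder private to one decision is not covered. *(ii) Estimand.* We treat full handover and the worst case over log distributions. A particular log may identify the value more tightly. *(iii) Budget.* The constants in Theorem 5 are not optimised. We do not determine the exponent in its middle phase, the order at $B=I$, or the episode budget for $\mathcal E_{\rm all}$.

## Appendix A. Full Proofs of Theorem 2 and Corollaries 3 and 4

Write $m=m_L$.

### A.1 Step 1: Filtering

Run SIFT with $\omega$ concentrated on a context path $\mathbf c$. In $\mathcal E_1$, the only randomness under $\mathbb P_\omega$ is then $U$. So (3) gives $\bar S_\ell/\bar M_\ell=r(\mathbf c,U)$ for every $\ell<L$. At the top level it gives $\mathbb EM=\mathbb Ew$ and $\mathbb ES=\mathbb E[wr]$, where $w=w_L(\mathbf c,U)\in[m^2,1]$.

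Under $\pi$, the context path is independent of $U$. Averaging over $\mathbf c\sim P_\pi$ therefore gives

$$\mathbb EM^*=\mathbb Ew,\qquad\mathbb ES^*=\mathbb E[wr],\qquad V=\mathbb Er.$$

Hence

$$m^2V\le\mathbb ES^*\le V,\qquad m^2(1-V)\le\mathbb E[M^*-S^*]\le1-V.$$

Twins share the two middle terms, so (5) is necessary. Moreover,

$$|\mathbb E\hat v-V|=\Big|\mathbb E\Big[\Big(r-\frac12\Big)\Big(\frac{2w}{1+m^2}-1\Big)\Big]\Big|\le\frac12\cdot\frac{1-m^2}{1+m^2}.\tag{6}$$

### A.2 Step 2: Admissible Moments

Call a monomial $\prod_{\ell=1}^Lp_\ell^{k_\ell}$ *admissible* if

$$1\le k_\ell\le I_\ell k_{\ell+1}\quad(1\le\ell\le L),\qquad k_{L+1}:=1.$$

A polynomial is admissible if all its monomials are. Let $\mathcal B=\prod_\ell[1/B_\ell,1]$.

Consider the following *test environments*. The latent is $U=(p,y)\in\mathcal B\times\{0,1\}$. For every $(h,c)$, fix an alternative action different from $\pi(h,c)$.

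- If all ancestors of a level-$\ell$ decision are matched, the legacy matches with probability $p_\ell$. Otherwise it plays the alternative.
- Below an unmatched decision, the legacy always plays $\pi$.
- A leaf pays $y$ if its whole path is matched, and $1/2$ otherwise.

These environments lie in $\mathcal E_1$ and have $V=\mathbb Ey$.

The *cluster* is the set of matched decisions all of whose ancestors are matched. It *survives* if it contains a leaf. The log can be generated, by a randomisation common to all test environments, from the cluster together with $y$ when the cluster survives. Indeed, it remains only to draw the contexts from $P$, working downwards.

Put $n_{L+1}=1$. Given $U$, a particular cluster with $n_\ell$ decisions at level $\ell$ has probability

$$\prod_\ell p_\ell^{n_\ell}(1-p_\ell)^{I_\ell n_{\ell+1}-n_\ell}.\tag{7}$$

If the cluster survives, (7) is admissible. Each of its monomials satisfies $1\le n_\ell\le k_\ell\le I_\ell n_{\ell+1}\le I_\ell k_{\ell+1}$.

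### A.3 Step 3: Lee–Yang Quadrature

**Lemma 7.** There are positive measures $\nu_+$ and $\nu_-$ on $\mathcal B$, each with at most $N_L$ atoms, that have masses $1/m$ and $m$ and give the same integral to every admissible polynomial.

*Proof.* Define rational functions of $\zeta\in\mathbb C$ by

$$t_0=\zeta,\qquad b_\ell=\frac{\rho_\ell+t_{\ell-1}}{1+\rho_\ell t_{\ell-1}},\qquad t_\ell=b_\ell^{I_\ell}.$$

They are finite Blaschke products. In particular, they are holomorphic near the closed unit disc, have modulus at most $1$ on it, and have modulus $1$ on the circle. The degree of $t_L$ is $N_L$.

Let $\kappa(t)=(1-t)/(1+t)$. Then $\kappa(b_\ell)=\kappa(\rho_\ell)\kappa(t_{\ell-1})$, $\kappa(\rho_\ell)=B_\ell^{-1/2}$ and $\kappa(e^{-2u})=\tanh u$. Starting from $\kappa(t_0(0))=1$, induction gives

$$\kappa(t_\ell(0))=m_\ell.\tag{8}$$

Next set

$$p_\ell(\zeta)=\Big(\frac{1-\rho_\ell}{1+\rho_\ell t_{\ell-1}}\Big)^2\,\frac{t_{\ell-1}}{b_\ell}.$$

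On the circle, $p_\ell=(1-\rho_\ell)^2/|1+\rho_\ell t_{\ell-1}|^2$. This is real and lies in $[1/B_\ell,1]$.

Let $F=\prod_\ell p_\ell(\zeta)^{k_\ell}$ be an admissible monomial. Collecting the powers of $b_\ell$ gives

$$t_LF=\zeta^{k_1}\prod_{\ell=1}^Lb_\ell^{\,I_\ell k_{\ell+1}-k_\ell}\Big(\frac{1-\rho_\ell}{1+\rho_\ell t_{\ell-1}}\Big)^{2k_\ell}.\tag{9}$$

All exponents are nonnegative, and $k_1\ge1$. So $t_LF$ is holomorphic near the closed disc and vanishes at $0$.

For $0<x<1$, consider the following densities with respect to the uniform probability measure on the circle:

$$g_\pm=\operatorname{Re}\frac{1\pm xt_L}{1\mp xt_L}=\frac{1-x^2}{|1\mp xt_L|^2}>0.$$

By the mean value property, their masses are $(1\pm xt_L(0))/(1\mp xt_L(0))$. By (8), these tend to $m^{\mp1}$ as $x\uparrow1$. Since $F$ is real on the circle, (9) and the mean value property also give

$$\int F\,(g_+-g_-)=\operatorname{Re}\int\frac{4x\,t_LF}{1-x^2t_L^2}=0.$$

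Let $x\uparrow1$ along a sequence on which both measures converge weakly. The density $g_\pm$ tends to $0$ uniformly away from the set $\{t_L=\pm1\}$, which has at most $N_L$ points. So the limits are supported on these two sets. Their images under $\zeta\mapsto(p_1(\zeta),\dots,p_L(\zeta))$ are the required measures. ∎

**Remark 3 (Where the zeros appear).** In the Ising model of Section 3, free the leaf spins and give each negative leaf the weight $\zeta$. Let $Z_\pm$ be the partition function with root spin $\pm1$. Then $t_L=Z_-/Z_+$. The atoms of $\nu_-$ thus come from the zeros of $Z_++Z_-$, which are the Lee–Yang zeros. Those of $\nu_+$ come from the zeros of the root magnetisation.

### A.4 Step 4: Twins

Take the two test environments with latent laws

$$\frac{\nu_+\otimes\delta_1+\nu_-\otimes\delta_0}{m+1/m}\qquad\text{and}\qquad\frac{\nu_+\otimes\delta_0+\nu_-\otimes\delta_1}{m+1/m}.$$

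They have the same marginal law of $p$, so each cluster that dies has the same probability in both. By (7) and Lemma 7, so does each pair consisting of a surviving cluster and a value of $y$. They are therefore twins.

Their values are $a=1/(1+m^2)$ and $1-a$. Since $\prod_\ell p_\ell$ is admissible, a fully matched leaf pays $0$ and $1$ equally often under the legacy. So the legacy value is $1/2$.

The set (5) is the quadrilateral with vertices $(0,0)$, $(a,1-a)$, $(1,1)$ and $(1-a,a)$. Each vertex is attained by twin test environments, using a constant $y$ for the two diagonal vertices. Mixing the latent laws attains the whole quadrilateral. The maximum of $v-v'$ on it is $2a-1=(1-m^2)/(1+m^2)$. Together with (6), this proves Theorem 2. ∎

### A.5 Proof of Corollary 3

Let $f(x)=\tanh(I\operatorname{artanh}(x/\sqrt B))$. This function is increasing, with $f(1)<1$. With $u=\operatorname{artanh}(x/\sqrt B)$,

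$$\frac{f(x)}x=\frac{\tanh(Iu)}{\sqrt B\tanh u}.$$

The logarithmic derivative of this ratio in $u$ is $2I/\sinh(2Iu)-2/\sinh(2u)<0$. So $f(x)/x$ decreases strictly from its limit $I/\sqrt B$ at $0$.

If $B<I^2$, there is therefore a unique positive fixed point $m_*$. The iterates from any $x\in(0,1]$ converge monotonically to it. If $B\ge I^2$, they decrease to $0$.

For $B=I^2$, Taylor expansion gives $f(x)^{-2}=x^{-2}+\frac23(1-1/B)+O(x^2)$, which proves part 2. For $B>I^2$, the sequence $m_\ell$ decays geometrically and $f(x)=(I/\sqrt B)\,x\,(1+O(x^2))$. The product of the correction factors converges to a positive limit, which proves part 3. ∎

### A.6 Proof of Corollary 4

We use the standard supermartingale argument, as in [1]. By Hoeffding's lemma,

$$\mathbb E_{\theta\sim Q_0}\exp\Big(\lambda\sum_{k\le K}\big(\hat v_k(\theta)-\mathbb E\hat v_k(\theta)\big)-\frac{K\lambda^2D^2}2\Big)$$

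is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event, apply $\mathbb E_Qg\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^g$ to the exponent. Then use $V(\pi_\theta)\ge\mathbb E\hat v_k(\theta)-W_1/2$. ∎

## Appendix B. Full Proof of Theorem 5

### B.1 Step 1: Lower Bounds

If $B\ge I^2$, then $W_1\to1$. Once $W_1>\Delta$, no interval of length $\Delta$ contains both values of the extremal twins. The interval has the same law in both, so it cannot cover each value with probability $3/4$. This proves part 3.

Next take the test environments with $p_\ell=1/B$ and $y$ constantly $0$ or constantly $1$. Their logs can be coupled to agree unless some cluster survives. In $K$ episodes, this has probability at most $K(I/B)^L$. A valid interval of length $\Delta<1$ requires total variation distance at least $1/2$. Hence $K\ge\frac12(B/I)^L$.

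### B.2 Step 2: Reduction to Bounded Statistics

Assume $B<I^2$. Fix $0<a<m_*^2$ with $(1-a)/(1+a)<\Delta$. With one context per level, the match probabilities along the candidate's path form a vector $p(U)\in\mathcal B$. The mean reward on that path is $r(U)$.

Suppose we have statistics with

$$\mathbb E[M\mid U]=w\in[a,1],\qquad\mathbb E[S\mid U]=wr,\qquad|2S-M|\le D.\tag{10}$$

As in (6), the estimator $\frac12+(2S-M)/(1+a)$ has bias at most $\frac12\frac{1-a}{1+a}<\Delta/2$. Chebyshev's inequality then gives $K_L(\Delta)=O(1+D^2)$. SIFT supplies (10) for each fixed $L$, so only large $L$ matters.

*Proof of part 1.* Let $B<I$. The Galton–Watson process with $\mathrm{Bin}(I,1/B)$ offspring survives with some probability $q>0$. By A.5, there is a $d$ with $f^{\circ d}(\sqrt q)^2\ge a$.

At each block of level $L-d$, let $M$ indicate that the block contains a matched path to a leaf. Let $S$ be the reward of the first such leaf, or $0$ if there is none. Given $U$ and matched ancestors, their means are $w'\in[q,1]$ and $w'r$.

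Apply the recursion of Algorithm 1 to the top $d$ levels, with the filters tuned to the iterates of $f$ from $\sqrt q$. The proof of Lemma 1 gives (10), with $D$ independent of $L$. ∎

For part 2, it suffices to find an admissible polynomial $F$ with

$$a\le F\le1\ \text{ on }\mathcal B,\qquad\|F\|_1\le e^{O(L)},\tag{11}$$

where $\|F\|_1$ is the sum of the absolute values of the coefficients.

To see this, take an admissible monomial. Fix a set of decisions, closed under taking ancestors, with $k_\ell$ decisions at level $\ell$. Admissibility guarantees that such a set exists and contains a leaf. The indicator that all these decisions are matched has conditional mean $\prod_\ell p_\ell^{k_\ell}$. Multiplying it by the reward of one of its leaves multiplies that mean by $r$. Summing with the coefficients of $F$ gives (10) with $D=\|F\|_1$.

### B.3 Step 3: Merging Levels

Suppose $G$ is admissible for depth $j$ and takes values in $[c,1]$ on $[1/B,1]^j$, with $c>0$. Then

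$$\Phi_{I,\sqrt{c/B}}\,(p_{j+1}G)\tag{12}$$

is admissible for depth $j+1$, because the exponent inequalities add under products. By (2), it takes values in $[f(\sqrt c)^2,1]$.

Choose $a_1\in(a,m_*^2)$ and $\xi\in(0,\frac12]$ with $a_1(1-\xi)^2\ge a$. Then choose an integer $J$ with

$$J(1-a_1/2)^{J-1}\le\xi.$$

Take $j$ with $I^j\ge J$. Start from the admissible monomial $\prod_{\ell\le j}p_\ell^{I^{j-\ell+1}}$, which has a positive minimum, and apply (12) repeatedly. By A.5, the lower bounds converge to $m_*^2$.

We obtain a depth $d$, independent of $L$, and an admissible polynomial $H(p_1,\dots,p_d)$ with values in $[a_1,1]$. Every monomial of $H$ has $k_1\ge J$.

### B.4 Step 4: Depth-First Search

Write $L=nd+d_0$ with $0\le d_0<d$. Consider an auxiliary $J$-ary tree with its root at height $n$ and its leaves at height $1$. Each vertex at height $i$ is open independently with probability $x_i\in[a_1,1]$.

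A search from a vertex first queries that vertex. It fails if the vertex is closed, and succeeds if it is an open leaf. Otherwise it searches the children in order. It succeeds at the first successful child, and fails if there is none.

*Success probability.* By induction, a search from an open vertex succeeds with probability at least $1-\xi$. Indeed, each child succeeds with probability at least $a_1(1-\xi)\ge a_1/2$, and $(1-a_1/2)^J\le\xi$.

*Number of queries.* Let $e_i$ be the expectation of the number of queries times the indicator of failure, for a search from height $i$. An open vertex fails only if all its children fail. Hence $e_1\le1$ and

$$e_i\le1+J(1-a_1/2)^{J-1}e_{i-1}\le2.$$

Let $s_i$ be the expected number of queries given success. Given success, the first successful child uses $s_{i-1}$ queries in expectation. The failed children use at most $Je_{i-1}/(1-\xi)\le4J$. So $s_n\le(1+4J)n$.

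Abort the search after $n'=\lceil(1+4J)n/\xi\rceil$ queries, and let $\Psi(x)$ be the probability that it has succeeded by then. Markov's inequality gives

$$a\le a_1(1-\xi)^2\le\Psi(x)\le1.$$

*Form of $\Psi$.* Suppose a successful transcript finds $o_i$ open and $c_i$ closed vertices at height $i$. Its probability is $\prod_ix_i^{o_i}(1-x_i)^{c_i}$. Here $o_i\ge1$, $o_n+c_n=1$, and $o_i+c_i\le Jo_{i+1}$ for $i<n$. Every monomial $\prod_ix_i^{j_i}$ of $\Psi$ therefore satisfies $j_n=1$ and $1\le j_i\le Jj_{i+1}$.

There are at most $2^{n'}$ transcripts, each of length at most $n'$. So $\deg\Psi\le n'$ and $\|\Psi\|_1\le4^{n'}$.

*Substitution.* Put $x_i=H(p_{(i-1)d+1},\dots,p_{id})$. The resulting polynomial is admissible for depth $nd$. Inside each group of $d$ levels, the exponent inequalities add. Between groups,

$$k_{id}\le Ij_i\le IJj_{i+1}\le Ik_{id+1}.$$

At the top, $k_{nd}\le I$.

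Its values lie in $[a,1]$. Since $\|\cdot\|_1$ is submultiplicative, its norm is at most $(4\max\{1,\|H\|_1\})^{n'}=e^{O(L)}$.

Finally, apply (12) another $d_0$ times with $c=a$. The values stay in $[a,1]$, because $f(\sqrt a)\ge\sqrt a$. The norm stays $e^{O(L)}$, because $d_0$ is bounded. This proves (11), and with it Theorem 5. ∎

## Appendix C. Full Proof of Theorem 6

### C.1 Step 1: Hidden Signs

Apply Lemma 7 to level $\ell$ alone, and normalise the two measures to have total mass $1$. This gives measures $\nu_\pm^{(\ell)}$ on $[1/B_\ell,1]$ with masses $(1\pm\eta_\ell)/2$ and equal moments of orders $1,\dots,I_\ell$.

Let each level-$\ell$ block draw an independent latent $(p,\epsilon)$ from $\nu_+^{(\ell)}\otimes\delta_{+1}+\nu_-^{(\ell)}\otimes\delta_{-1}$. The legacy acts as in A.2, using the block's own $p$. A fully matched leaf pays $g(\epsilon_1,\dots,\epsilon_L)\in[0,1]$, a function of the signs along its path. Other leaves pay $1/2$. The second environment reverses the sign in every latent law.

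These environments are twins. For each block, draw its latent and its $I_\ell$ match coins in advance. Record the coins, together with the sign if at least one coin succeeds. The records are independent across blocks. By the moment identities, they have the same law in both environments. A sign affects a logged reward only if its block has a match, so the log is a common randomised function of the records.

Under $\pi$, the signs along a path are independent. Their means are $\eta_\ell$ in the first environment and $-\eta_\ell$ in the second. Write $s=\|\eta\|_2$ and $G=\sum_\ell\eta_\ell\epsilon_\ell$.

Take $g=\frac12(1+\sin tG)$ with $t=\min\{1,s\}/s^2$. Then

$$V-V'=\operatorname{Im}\prod_\ell\big(\cos t\eta_\ell+i\eta_\ell\sin t\eta_\ell\big).$$

Since $ts\le1$, the product has modulus at least $\prod_\ell\cos t\eta_\ell\ge1-t^2s^2/2\ge1/2$.

For $x,\eta\in[0,1]$, convexity of $\tan$ gives $\eta x\le\arctan(\eta\tan x)\le\eta x\tan1$. The argument of the product therefore lies between $\min\{1,s\}$ and $\tan1<\pi/2$. Hence

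$$W_{\rm all}\ge\tfrac12\sin\min\{1,s\}\ge\tfrac25\min\{1,s\}.$$

For the limit, take $g=\mathbf 1\{G>0\}$. In the first environment, $G$ has mean $s^2$ and variance $\sum_\ell\eta_\ell^2(1-\eta_\ell^2)$. If $0<\sigma<\infty$, the central limit theorem gives $V-V'\to2\mathsf N(\sigma)-1$. If $\sigma=\infty$, Chebyshev's inequality gives $V-V'\to1$.

### C.2 Step 2: An Identified Tilted Value

Run SIFT with $\omega=P$. Then $\mathbb P:=\mathbb P_\omega$ is the candidate's path law, and $V=\mathbb E_{\mathbb P}\,r$.

Define $\tilde{\mathbb P}$ by reweighting the conditional law of $X_\ell$ given $X_{>\ell}$ by $w_\ell/\bar M_\ell$, at every level. By (3),

$$\vartheta:=\frac{\mathbb ES}{\mathbb EM}=\tilde{\mathbb E}\,r.$$

The left side depends only on the law of the log, so twins share $\vartheta$.

Put $\tau_\ell=-\log m_\ell$. Then $\log w_\ell\in[-2\tau_\ell,0]$. The conditional relative entropy at level $\ell$ is $\log\mathbb Ew_\ell-\mathbb E\log w_\ell$, with both expectations under $\mathbb P$ given $X_{>\ell}$. By Hoeffding's lemma, it is at most $\tau_\ell^2/2$.

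The chain rule gives $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le\|\tau\|_2^2/2$. Pinsker's inequality then gives $|V-\vartheta|\le\|\tau\|_2/2$. Therefore

$$W_{\rm all}\le\|\tau\|_2.\tag{13}$$

### C.3 Step 3: Comparing $\tau$ with $\eta$

By (1), $\tau_\ell=\psi_\ell(\tau_{\ell-1})$, where

$$\psi_\ell(x)=-\log\tanh(I_\ell u),\qquad\tanh u=e^{-x}/\sqrt{B_\ell}.$$

This function is increasing, and $\psi_\ell(0)=\operatorname{artanh}\eta_\ell$. In particular, $\tau_\ell\ge\eta_\ell$.

Since $I_\ell\ge2$, convexity gives $I_\ell\sinh(2u)\le2\sinh(I_\ell u)$. Thus

$$\psi_\ell'=\frac{I_\ell\sinh(2u)}{\sinh(2I_\ell u)}\le\frac1{\cosh(I_\ell u)}=\sqrt{1-e^{-2\psi_\ell}}\le\sqrt{2\psi_\ell}.$$

Set $y_\ell=\sqrt{\tau_\ell}$, $\alpha_\ell=\sqrt{\operatorname{artanh}\eta_\ell}$ and $\bar\alpha=\max_\ell\alpha_\ell$. Integrating $(\sqrt{\psi_\ell})'\le1/\sqrt2$ gives

$$y_\ell\le\alpha_\ell+y_{\ell-1}^2/\sqrt2,\qquad y_0=0.$$

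Suppose $\bar\alpha^2\le1/8$. Induction gives $y_\ell\le2\bar\alpha$, and hence $y_\ell\le\alpha_\ell+\sqrt2\,\bar\alpha\,y_{\ell-1}$. Taking $4$-norms and squaring,

$$\|\eta\|_2\le\|\tau\|_2\le\frac{\|\operatorname{artanh}\eta\|_2}{(1-\sqrt2\,\bar\alpha)^2},\qquad\max_\ell\tau_\ell\le4\bar\alpha^2.\tag{14}$$

If $\|\eta\|_2\le1/9$, then $\bar\alpha^2\le1/8$. In that case (13) and (14) give $W_{\rm all}\le4\|\operatorname{artanh}\eta\|_2\le9\|\eta\|_2$. Otherwise, $W_{\rm all}\le1<9\|\eta\|_2$. This proves the two-sided bound and the limit for $\sigma=0$. The case $\sigma=\infty$ follows from Step 1.

### C.4 Step 4: The Gaussian Upper Bound

Let $0<\sigma<\infty$. By (14), $\max_\ell\tau_\ell\to0$ and $\|\tau\|_2\to\sigma$. Take any sequence of environments, and let

$$Z=\frac{d\mathbb P}{d\tilde{\mathbb P}}=\prod_\ell\frac{\bar M_\ell}{w_\ell},\qquad\gamma=e^{-\sigma^2/2}.$$

We claim that

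$$\limsup\tilde{\mathbb E}(Z-\gamma)_+\le\mathsf N(\sigma)-\gamma/2.\tag{15}$$

Reveal the levels from $L$ down to $1$. Under $\tilde{\mathbb P}$, each factor of $Z$ has conditional mean $1$. It lies in an interval, determined by the past, of length at most $2v_\ell:=e^{2\tau_\ell}-1$. Its conditional variance is therefore $v_\ell^2-d_\ell^2$ for some $d_\ell\in[0,v_\ell]$ determined by the past.

After that factor, insert another factor $1\pm d_\ell$ with an independent fair sign. Call the enlarged product $Z^+$. It has mean $1$, and its conditional mean given the path is $Z$. By Jensen's inequality, it suffices to prove (15) for $Z^+$.

Write $Z^+=\prod_j(1+\chi_j)$. The $\chi_j$ are martingale differences bounded by $2\max_\ell v_\ell\to0$. Their conditional variances sum to $\sum_\ell v_\ell^2\to\sigma^2$. So $\sum_j\chi_j$ converges in law to $\mathcal N(0,\sigma^2)$.

Also, $\sum_j\chi_j^2-\sum_\ell v_\ell^2$ is a sum of martingale differences with variance at most $4\max_\ell v_\ell^2\sum_\ell v_\ell^2\to0$. Expanding the logarithm shows that $\log Z^+$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$.

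Now $\tilde{\mathbb E}(Z^+-\gamma)_+=1-\tilde{\mathbb E}\min\{Z^+,\gamma\}$, and the last integrand is bounded and continuous. The expression therefore converges to its lognormal value, $\mathsf N(\sigma)-\gamma/2$. This proves (15).

Finally, take any sequence of twins, with common tilted value $\vartheta$. Rewards lie in $[0,1]$, so

$$V-\gamma\vartheta\le\tilde{\mathbb E}(Z-\gamma)_+,\qquad(1-V')-\gamma(1-\vartheta)\le\tilde{\mathbb E}'(Z'-\gamma)_+.$$

Adding these and applying (15) gives $\limsup(V-V')\le2\mathsf N(\sigma)-1$. This matches Step 1. ∎
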